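\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Noi}{\mathcal{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Suprema of canonical Weibull processes under logarithmic independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bogucki estimated the expected supremum of a canonical process based on independent symmetric variables with tails $\exp(-x^r)$, $0<r<2$, by an average of $\gamma_2$ functionals over a uniform random permutation. For a finite index set $T$ we prove that both of his bounds hold when the variables are only $k$-wise independent and the permutation is only $k$-wise uniform, where $k\ge L\log|T|$ and $L$ is absolute. After a change of the weights the constants do not depend on $r$. Independence of order $o(\log|T|)$ is not enough. The main step concerns arbitrary centered integrable variables: independence of order $L\eps^{-2}\log(|T|/\eps)$ determines the expected supremum up to a factor $1\pm\eps$.
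\end{abstract}

\maketitle

\section*{Introduction}

Two-sided estimates of the mean supremum of a random process usually rest on an exact knowledge of its law. Upper bounds obtained by chaining need only the increments, but matching lower bounds tend to use concentration, contraction and minoration principles, and through them full independence. We ask how much independence such estimates really require.

We study canonical processes $X_t=\sum_{i=1}^n t_iX_i$, $t\in T$, where the $X_i$ are centered and integrable. Throughout, $T\subset\R^n$ is finite and $|T|\ge2$. The letter $L$ stands for a positive absolute constant and $L(r)$ for a constant depending only on $r$. Both may change from line to line, while $L_1,L_2,L_3$ stay fixed. We write $A\simeq B$ if $A/L\le B\le LA$. For $a\in\R^n$, $a^*$ is the non-increasing rearrangement of $(|a_j|)$. A variable $X$ is Weibull$(r)$ if it is symmetric and $\P(|X|>x)=\exp(-x^r)$ for $x\ge0$.

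\begin{defi}
Random elements $V_1,\dots,V_n$ are \emph{$k$-wise independent} if every subfamily of at most $k$ of them is independent. By $\tilde V_1,\dots,\tilde V_n$ we always mean independent elements with the same individual laws.
\end{defi}

\begin{defi}
A random permutation $\sigma$ of $\{1,\dots,n\}$ is \emph{$k$-wise uniform} if, whenever $|I|\le k$, the vector $(\sigma(i))_{i\in I}$ has the same law as for a uniform permutation.
\end{defi}

The latter property is preserved by inversion and by composition with a fixed permutation. For $k\ge n$ the two notions mean full independence and full uniformity.

\begin{defi}
Put $\gamma_2(T)=\inf\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{diam}A_j(t)$. Here the diameter is Euclidean, the infimum is over refining sequences of partitions $(\mathcal A_j)$ of $T$ with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, and $A_j(t)$ is the cell of $\mathcal A_j$ containing $t$. For $a\in\R^n$ and a permutation $\sigma$ put
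\[
T_\sigma^a=\{(t_{\sigma(j)}a_j)_{j=1}^n : t\in T\}.
\]
\end{defi}

The model for all results of this kind is the majorizing measure theorem.

\begin{thm}[Fernique, Talagrand \cite{Fer,Tal87}]\label{gauss}
For independent standard Gaussian variables $g_i$ we have $\E\sup_{t\in T}\sum_it_ig_i\simeq\gamma_2(T)$.
\end{thm}

Talagrand \cite{Tal94} treated Weibull variables with $r\ge1$. Wider classes with regular tails or moments were covered in \cite{Lat,LTk}, and random signs by Bednorz and Lata{\l}a \cite{BL}. Recently Hu, Wang and Wu \cite{HWW} obtained a formula with absolute constants for all independent symmetric variables with log-concave tails. The range $r<1$ lies outside this theory, and Hu and Wang \cite{HW} showed that convex hull bounds are not sharp there. Besides the general decomposition theorems of \cite{TalBook} and the results of Park and Pham \cite{PP} on positive processes, one has the following explicit estimate.

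\begin{thm}[Bogucki \cite{Bog}]\label{bog}
Let $0<r<2$, $n\ge2$ and $b_j=(\log\frac nj)^{1/r-1/2}$. If the $X_i$ are independent Weibull$(r)$ variables and $\sigma$ is uniform, then
\[
\frac1{L(r)}\E\gamma_2(T^b_\sigma)\le\E\sup_{t\in T}X_t\le L(r)\E\gamma_2(T^b_\sigma).
\]
\end{thm}

All these results assume full independence. Chaining on $T$ involves only moments of order $O(\log|T|)$, so where it is sharp the upper bound carries over to limited independence, up to a constant; see \cite{Suz} for a recent argument of this type. This gives no lower bound, and it misses the sharp upper bound for $r<1$. Pathak and Zhivotovskiy \cite{PZ} prove a $\gamma_2$ lower bound for dependent vectors, under an entropy condition on translates which $k$-wise independent vectors need not satisfy. Limited independence is known to fool halfspaces and their intersections \cite{DGJSV,DKN}, with $k$ polynomial in the number of halfspaces in \cite{DKN}. For related hitting problems for set systems see \cite{She}.

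In Section 1 we show that, for arbitrary centered integrable variables, independence of order $L\eps^{-2}\log(|T|/\eps)$ determines $\E\sup_{t\in T}X_t$ up to a factor $1\pm\eps$. We also show that with independence of order $o(\log|T|)$ neither inequality survives, even up to a constant. Section 2 contains the main theorem. It extends Theorem \ref{bog} to $k$-wise independent variables and $k$-wise uniform permutations with $k\ge L\log|T|$, and gives modified weights for which the constants are absolute. Section 3 collects consequences, among them a permutation formula which, for fixed $r\le1$, is asymptotically exact.

\section{Comparison with the independent case}

It is convenient to regard a process on $N$ points as a vector in $\R^N$. For $v\in\R^N$ let $F(v)=\max_{t\le N}v(t)$. This function is subadditive, positively homogeneous and $1$-Lipschitz for $\|v\|_\infty=\max_t|v(t)|$.

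\begin{thm}\label{comp}
Let $N\ge2$, $0<\eps\le1/2$ and $k\ge L\eps^{-2}\log(N/\eps)$. Let $V_1,\dots,V_n$ be $k$-wise independent, centered, integrable random vectors in $\R^N$, and let $S=\E F(\sum_i\tilde V_i)$. Then for every $a\in\R^N$
\[
\Big|\E F\Big(a+\sum_iV_i\Big)-\E F\Big(a+\sum_i\tilde V_i\Big)\Big|\le\eps S.
\]
In particular, if $X_1,\dots,X_n$ are $k$-wise independent, centered and integrable, and $k\ge L\eps^{-2}\log(|T|/\eps)$, then
\begin{equation}\label{canon}
(1-\eps)\E\sup_{t\in T}\tilde X_t\le\E\sup_{t\in T}X_t\le(1+\eps)\E\sup_{t\in T}\tilde X_t.
\end{equation}
\end{thm}

To get \eqref{canon} take $a=0$ and $V_i=(t_iX_i)_{t\in T}$. The idea of the proof is to replace the indicators of the events ``the maximum is attained at $t$'' by polynomials of low degree. These polynomials sum to one but may be negative. The price of negativity turns out to be a quadratic form whose terms involve only two points of the index set, and such terms can be compared under different laws.

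Several tools are adapted from the theory of pseudorandomness. Squares of low-degree approximations were used by Bazzi \cite{Baz}, and Fourier smoothing followed by a Taylor expansion in \cite{DKN}. The separate treatment of products of small and of large variance appears in \cite{GKM}, and the addition of independent noise in \cite{HLV}.

\subsection{Polynomial approximation}
Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a probability measure of full support on a finite set $\Omega=\Omega_1\times\dots\times\Omega_n$. We denote the norm of $L^2(\mu)$ by $\|\cdot\|$ and that of $L^2(\nu)$ by $\|\cdot\|_\nu$. Let $\Pol_d$ be the span of the real functions on $\Omega$ that depend on at most $d$ coordinates. Let $\mathcal M_k$ be the set of $k$-wise independent laws on $\Omega$ with marginals $\mu_i$. Each $\nu\in\mathcal M_k$ agrees with $\mu$ on $\Pol_k$, so
\begin{equation}\label{iso}
\|p\|_\nu=\|p\|\qquad\text{for }p\in\Pol_d,\ 2d\le k.
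\end{equation}
Let $\Noi_\rho$ be the tensor product of the operators $f\mapsto\rho f+(1-\rho)\int f\,d\mu_i$. By the Hoeffding decomposition, it acts as multiplication by $\rho^j$ on the orthogonal complement of $\Pol_{j-1}$ in $\Pol_j$.

\begin{lem}\label{tilt}
Let $d\ge1$ and $\Theta(x)=\sum_i\theta_i(x_i)$, where the $\theta_i$ are centered, $|\theta_i|\le2\pi$ and $\sum_i\|\theta_i\|^2\le40d$. Then $\|e^{2|\Theta|}p\|\le e^{L_1d}\|p\|$ for all $p\in\Pol_d$.
\end{lem}

\begin{proof}
Fix a sign and put $\delta=(1+e^{8\pi})^{-1/2}$. Consider one coordinate, and let $\omega=e^{\pm4\theta_i}$. For $\alpha\in\R$ and a centered function $h$ on $\Omega_i$,
\begin{align*}
\E\,\omega(\alpha+\delta h)^2&\le\alpha^2\E\omega+2\delta|\alpha|\sqrt{\operatorname{Var}\omega}\,\|h\|+\delta^2e^{8\pi}\|h\|^2\\
&\le\alpha^2(\E\omega+\operatorname{Var}\omega)+\|h\|^2.
\end{align*}
Since $\E\omega\ge1$, we have $1\le\E\omega+\operatorname{Var}\omega\le\E\omega^2\le1+L\|\theta_i\|^2$. Thus the operator $\alpha+h\mapsto e^{\pm2\theta_i}(\alpha+\delta h)$ has norm at most $\exp(L\|\theta_i\|^2)$ on $L^2(\mu_i)$. Norms of Hilbert space operators multiply under tensor products, so $\|e^{\pm2\Theta}\Noi_\delta f\|\le e^{Ld}\|f\|$ for every $f$. Take $f=\Noi_\delta^{-1}p$, for which $\|f\|\le\delta^{-d}\|p\|$, and use $e^{2|\Theta|}\le e^{2\Theta}+e^{-2\Theta}$.
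\end{proof}

Next we approximate a smoothed absolute value of an increment. Let $\tilde\xi$ have law $\mu$ and let $U_1,\dots,U_n$ be uniform on $[0,1]$, all of them independent.

\begin{lem}\label{approx}
There are absolute integers $L_2,L_3\ge2$ with the following property. Let $d\ge1$, $k\ge2(L_2+1)d$, $0<\eps\le1/2$ and $\kappa=2\exp(-\eps^2d/L_3)$. Let $\Delta(x)=\sum_i\Delta_i(x_i)$, where the $\Delta_i$ are centered, $|\Delta_i|\le2$ and $\sum_i\|\Delta_i\|^2\le4$. For $b\in\R$ put
\[
\zeta=b+\eps\sum_iU_i\Delta_i(\tilde\xi_i),\qquad\varphi(x)=\E|\Delta(x)+\zeta|.
\]
Then there are $Q\in\Pol_{L_2d}$ and $c\in\R$ such that, for all $p\in\Pol_d$ and $\nu\in\mathcal M_k$,
\[
\|(\varphi-Q)p\|_\nu\le\kappa\|p\|,\qquad\|(Q-c)p\|\le Ld\|p\|.
\]
\end{lem}

\begin{proof}
We may take $\|p\|=1$. Choose $L_2$ with $2^{-L_2}e^{L_1}\le e^{-1}$ and put $m=L_2d$. With $\psi(\lambda)=\E e^{\ii\lambda\zeta}$, the formula $|z|=\frac2\pi\int_0^\infty(1-\cos\lambda z)\lambda^{-2}d\lambda$ gives
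\begin{equation}\label{fourier}
\varphi=\frac2\pi\int_0^\infty\Big(1-\operatorname{Re}\big(\psi(\lambda)e^{\ii\lambda\Delta}\big)\Big)\frac{d\lambda}{\lambda^2}.
\end{equation}
Let $v(\lambda)=\sum_i\E\min(1,\lambda^2\Delta_i^2)$. Since $|\E e^{\ii zU_1}|=|\frac{\sin(z/2)}{z/2}|\le1-\min(1,z^2)/L$, independence yields
\begin{equation}\label{damp}
|\psi(\lambda)|\le\exp(-\eps^2v(\lambda)/L).
\end{equation}

We define a substitute $Q_\lambda$ for $e^{\ii\lambda\Delta}$. If $v(\lambda)>4d$, set $Q_\lambda=0$. Suppose that $v(\lambda)\le4d$. Let $\alpha_i\in(-\pi,\pi]$ be congruent to $\lambda\Delta_i$ modulo $2\pi$, and let $\Theta_\lambda=\sum_i(\alpha_i-\E\alpha_i)$. Then $e^{\ii\lambda\Delta}=c_\lambda e^{\ii\Theta_\lambda}$ with a constant $c_\lambda$ of modulus one. Moreover $\sum_i\E\alpha_i^2\le\pi^2v(\lambda)\le40d$, so Lemma \ref{tilt} applies to $\Theta_\lambda$. Set
\[
Q_\lambda=c_\lambda\sum_{j<m}\frac{(\ii\Theta_\lambda)^j}{j!}.
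\]
Taylor's formula, \eqref{iso} and the bound $|z|^m/m!\le2^{-m}e^{2|z|}$ give
\[
\|(e^{\ii\lambda\Delta}-Q_\lambda)p\|_\nu\le\frac{\|\Theta_\lambda^mp\|_\nu}{m!}=\frac{\|\Theta_\lambda^mp\|}{m!}\le2^{-m}e^{L_1d}\le e^{-d}.
\]
For $\lambda\le1$ we have $v(\lambda)\le4$ and $\Theta_\lambda=\lambda\Delta=\lambda\Theta_1$, so this bound improves to $\lambda^me^{-d}$. Using \eqref{damp} when $v(\lambda)>4d$, we obtain for all $\lambda>0$
\[
\|\psi(\lambda)(e^{\ii\lambda\Delta}-Q_\lambda)p\|_\nu\le\min(1,\lambda^2)\exp(-\eps^2d/L_3).
\]
Define $Q$ by \eqref{fourier} with $Q_\lambda$ in place of $e^{\ii\lambda\Delta}$. The integral converges at each point, because $Q_\lambda$ is bounded in $\lambda$ and $Q_\lambda-e^{\ii\lambda\Delta}=O(\lambda^2)$ near zero. Hence $Q\in\Pol_m$, and Minkowski's inequality gives the first assertion.

For the second, take $c=\E|\zeta|$. Then $|\varphi-c|\le|\Delta|\le L_1d+e^{2|\Delta|-2L_1d}$, so $\|(\varphi-c)p\|\le L_1d+1$ by Lemma \ref{tilt}. Now apply the first assertion with $\nu=\mu$.
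\end{proof}

\subsection{Bounded summands}
The next lemma lets us average with weights of both signs. Its second part is the classical fact that the line is a metric space of negative type.

\begin{lem}\label{signed}
Let $z,z_1,\dots,z_N$ and $q_1,\dots,q_N$ be real numbers with $\sum_tq_t=1$. Then
\begin{align}
\max_tz_t&\ge\sum_tq_tz_t+\frac12\sum_{s,t}q_sq_t|z_s-z_t|,\label{s1}\\
2\sum_sq_s|z_s-z|&\ge\sum_{s,t}q_sq_t|z_s-z_t|.\label{s2}
\end{align}
\end{lem}

\begin{proof}
Let $H(u)=\sum_tq_t\one_{\{z_t\le u\}}$ and $M=\max_tz_t$. Expanding the squares, we get
\begin{align*}
0\le\int_{-\infty}^MH(u)^2du&=\sum_{s,t}q_sq_t\Big(M-\frac{z_s+z_t+|z_s-z_t|}2\Big),\\
0\le\int_\R\big(H(u)-\one_{\{z\le u\}}\big)^2du&=\sum_{s,t}q_sq_t\frac{|z_s-z|+|z_t-z|-|z_s-z_t|}2.\qedhere
\end{align*}
\end{proof}

\begin{prop}\label{bounded}
Let $d,k,\eps,\kappa$ be as in Lemma \ref{approx}. Let $V_1,\dots,V_n$ be $k$-wise independent centered vectors in $\R^N$ such that $\|V_i\|_\infty\le1$ for all $i$ and $\sum_i\E V_i(t)^2\le1$ for all $t$. Put $S=\E F(\sum_i\tilde V_i)$. Then for every $a\in\R^N$
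\[
\Big|\E F\Big(a+\sum_iV_i\Big)-\E F\Big(a+\sum_i\tilde V_i\Big)\Big|\le4\eps S+LN^2d\kappa.
\]
\end{prop}

\begin{proof}
Replacing each $V_i$ by its conditional expectation given its cell in a fine finite partition of $[-1,1]^N$ preserves the assumptions. So we may assume that the law $\mu_i$ of $V_i$ has finite support $\Omega_i$. Write $\Sigma(x)=\sum_ix_i$ for $x\in\Omega$, and $\rho=1-\eps$. We claim that for any $\xi,\xi'$ with laws in $\mathcal M_k$ and any $a$,
\begin{equation}\label{key}
\E F(a+\rho\Sigma(\xi))\le\E F(a+\Sigma(\xi'))+\eps S+LN^2d\kappa.
\end{equation}
This suffices. Indeed, taking $a=0$ and $\xi'$ of law $\mu$ we get $\E F(\Sigma(\xi))\le3S+LN^2d\kappa$. Since $F(a+\Sigma)\le F(a+\rho\Sigma)+\eps F(\Sigma)$, it follows that
\[
\E F(a+\Sigma(\xi))\le\E F(a+\Sigma(\xi'))+4\eps S+LN^2d\kappa,
\]
and the roles of $\xi$ and $\xi'$ may be exchanged.

\emph{Step 1: the polynomials.} Let $\tau=\tau(\xi)$ be the first index at which $a+\rho\Sigma(\xi)$ is maximal. Obtain $y$ from $\xi$ by replacing each coordinate, independently with probability $\eps$, by a fresh sample from $\mu_i$. The law of $y$ is in $\mathcal M_k$, and $\E(h(y)\mid\xi)=\Noi_\rho h(\xi)$. Define $p_t\in\Pol_d$ by
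\begin{equation}\label{riesz}
\int p_th\,d\mu=\E\one_{\{\tau=t\}}h(y)\qquad\text{for all }h\in\Pol_d.
\end{equation}
Summing over $t$ shows that $\sum_tp_t=1$. Taking $h=p_t$ and using \eqref{iso} shows that $\|p_t\|\le1$. Furthermore,
\begin{equation}\label{decay}
\big|\E(\one_{\{\tau=t\}}-p_t(y))h(y)\big|\le\rho^d\|h\|\le\kappa\|h\|\qquad\text{for }h\in\Pol_{(L_2+1)d}.
\end{equation}
To see this, write $h=h_0+h_1$ with $h_0\in\Pol_d$ and $h_1\perp\Pol_d$ in $L^2(\mu)$. By \eqref{riesz}, $h_0$ contributes nothing. Also $\E p_t(y)h_1(y)=\int p_th_1\,d\mu=0$. What remains is $\E\one_{\{\tau=t\}}\Noi_\rho h_1(\xi)$, and by \eqref{iso} its modulus is at most $\|\Noi_\rho h_1\|\le\rho^d\|h\|$.

\emph{Step 2: three quadratic forms.} Let $Z=\sum_iU_i\tilde\xi_i$ be independent of $(\xi,y,\xi')$. The convex function $u\mapsto\E F(\sum_iu_i\tilde\xi_i)$ is at most $S$ at the vertices of $[0,1]^n$, by Jensen's inequality. Hence $\E F(Z)\le S$. Let $W_t(x)$ be the $t$-th coordinate of $a+\Sigma(x)+\eps Z$, and let
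\[
\varphi_{st}(x)=\E_Z|W_s(x)-W_t(x)|.
\]
Lemma \ref{approx} applies to $\varphi_{st}$, with $\Delta_i(x_i)=x_i(s)-x_i(t)$ and $b=a(s)-a(t)$. Let $Q_{st}$ and $c_{st}$ be the resulting polynomial and constant. Consider
\begin{gather*}
A'=\sum_{s,t}\E(p_tp_s\varphi_{st})(\xi'),\qquad A=\sum_{s,t}\E(p_tp_s\varphi_{st})(y),\\
B=\sum_{s,t}\E\one_{\{\tau=t\}}(p_s\varphi_{st})(y).
\end{gather*}
By the Cauchy--Schwarz inequality, replacing $\varphi_{st}$ by $Q_{st}$ changes each term of each sum by at most $\kappa$. After this replacement the first two sums coincide, since $p_tp_sQ_{st}\in\Pol_k$. Thus $|A-A'|\le2N^2\kappa$. By \eqref{riesz} and \eqref{decay},
\begin{align*}
\big|\E(\one_{\{\tau=t\}}-p_t(y))(p_sQ_{st})(y)\big|&=\big|\E(\one_{\{\tau=t\}}-p_t(y))\big(p_s(Q_{st}-c_{st})\big)(y)\big|\\
&\le Ld\kappa,
\end{align*}
so $|A-B|\le LN^2d\kappa$.

\emph{Step 3: positivity.} Apply \eqref{s2} with $q_s=p_s(y)$, $z_s=W_s(y)$ and $z=W_\tau(y)$, and take expectations. This gives $2B\ge A$, that is, $A\ge2(A-B)$. By Step 2,
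\[
A'\ge-LN^2d\kappa.
\]
Now apply \eqref{s1} with $q_t=p_t(\xi')$ and $z_t=W_t(\xi')$. The function $\ell_t(x)=a(t)+\Sigma(x)(t)$ belongs to $\Pol_1$ and $\E Z=0$, so
\[
\E F(a+\Sigma(\xi'))+\eps S\ge\E\max_tW_t(\xi')\ge\sum_t\int p_t\ell_t\,d\mu+\frac{A'}2.
\]
By \eqref{riesz} the last sum equals $\sum_t\E\one_{\{\tau=t\}}\Noi_\rho\ell_t(\xi)=\E F(a+\rho\Sigma(\xi))$. This proves \eqref{key}.
\end{proof}

\subsection{Truncation}
The error in Proposition \ref{bounded} decays exponentially in $d$. We can therefore afford to truncate at a level so high that large summands almost never interact.

\begin{proof}[Proof of Theorem \ref{comp}]
Subtracting $V_i(1)$ from all coordinates of $V_i$ changes none of the expectations in the statement, so assume that $V_i(1)=0$. Then $\E|\sum_i\tilde V_i(t)|\le2S$ for every $t$. Symmetrization and Khinchin's inequality give $\E(\sum_i\tilde V_i(t)^2)^{1/2}\le6S$. If $S=0$, all $V_i$ vanish. Otherwise we rescale so that $S=1/(12N)$.

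Let $M_i=\|V_i\|_\infty$, $\tilde M_i=\|\tilde V_i\|_\infty$ and $R=(\sum_i\tilde M_i^2)^{1/2}$. Then $\E R\le6NS=1/2$, and consequently
\begin{equation}\label{sums}
\sum_i\E\min(1,M_i^2)\le2,\qquad\sum_i\E M_i\one_{\{M_i>1\}}\le1.
\end{equation}
The first bound follows from
\[
\exp\Big(-\frac12\sum_i\E\min(1,M_i^2)\Big)\ge\prod_i\E e^{-M_i^2}=\E e^{-R^2}\ge1-\E R\ge\frac12.
\]
For the second, considering the first $i$ with $\tilde M_i>1$ gives $\E R\ge\P(R\le1)\sum_i\E M_i\one_{\{M_i>1\}}$, and $\P(R\le1)\ge1/2$.

Put $u=N^2/\eps$, $V_i'=V_i\one_{\{M_i\le u\}}$ and $V_i''=V_i-V_i'$. We have
\[
V_j'=\big(V_j\one_{\{M_j\le1\}}-\E V_j\one_{\{M_j\le1\}}\big)+V_j\one_{\{1<M_j\le u\}}-\E V_j\one_{\{M_j>1\}}.
\]
Hence \eqref{sums} and pairwise independence alone imply that
\begin{equation}\label{crude}
\E\Big\|\sum_{j\in I}V_j'\Big\|_\infty\le\sqrt{2N}+2\qquad\text{for every set }I.
\end{equation}
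Consider
\[
D=F\Big(a+\sum_iV_i\Big)-F\Big(a+\sum_iV_i'\Big)-\sum_i\big(F(a+V_i'')-F(a)\big).
\]
If all $M_i\le u$, then $D=0$. If $M_i>u$ for some $i$, compare the first term with $F(a+V_i'')$ and the second with $F(a)$. This gives
\[
|D|\le2\sum_i\one_{\{M_i>u\}}\Big(\Big\|\sum_{j\ne i}V_j'\Big\|_\infty+\sum_{j\ne i}\|V_j''\|_\infty\Big).
\]
As $k\ge3$, conditionally on $\{M_i>u\}$ the other vectors keep their laws and are pairwise independent. Since $\sum_i\P(M_i>u)\le1/u$, we get from \eqref{sums} and \eqref{crude}
\begin{equation}\label{D}
\E|D|\le2(\sqrt{2N}+3)/u\le60\eps S.
\end{equation}
The same holds for $(\tilde V_i)$. The mean of the last sum in $D$ depends only on the individual laws, so it remains to compare $\E F(a+\sum_iV_i')$ with $\E F(a+\sum_i\tilde V_i')$.

Let $V_i^\circ=V_i'-\E V_i'=V_i'+\E V_i''$. Then $\|V_i^\circ\|_\infty\le2u$ and $\sum_i\E V_i^\circ(t)^2\le2+u\le4u^2$. By subadditivity, Jensen's inequality and \eqref{D} with $a=0$,
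\[
\E F\Big(\sum_i\tilde V_i^\circ\Big)\le\E F\Big(\sum_i\tilde V_i'\Big)+\sum_i\E F(V_i'')\le31S.
\]
Apply Proposition \ref{bounded} to the vectors $V_i^\circ/(2u)$ and the shift $(a+\sum_i\E V_i')/(2u)$. Altogether, the difference in the theorem is at most
\[
L\eps S+LuN^2d\exp(-\eps^2d/L_3).
\]
For $d=\lceil L\eps^{-2}\log(N/\eps)\rceil$ with $L$ large, the second term is at most $\eps/(12N)=\eps S$. Finally, replace $\eps$ by $\eps/L$.
\end{proof}

\subsection{Counter-examples for smaller $k$}
The next result shows that the order $\log|T|$ cannot be replaced by $o(\log|T|)$ in either half of \eqref{canon}, even if $1\pm\eps$ is relaxed to constants depending on the law. We make no such claim about the dependence on $\eps$.

\begin{prop}\label{sharp}
Fix a nonzero symmetric law with finite variance and a number $K>1$. There is $C$ such that for every $k\ge1$ each of the inequalities
\[
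\E\sup_{t\in T}X_t>K\,\E\sup_{t\in T}\tilde X_t,\qquad\E\sup_{t\in T}X_t<\frac1K\E\sup_{t\in T}\tilde X_t
\]
holds for some $n$, some $T\subset\R^n$ with $\log|T|\le Ck$, and some $k$-wise independent $X_1,\dots,X_n$ with this law.
\end{prop}

\begin{proof}
In both examples $X_i=\chi_iR_i$, where $R_i=|\tilde X_i|$ and, given $(R_i)$, the $\chi_i$ are $k$-wise independent symmetric signs.

For the first we use the standard construction from linear codes. Let $n=mk$, and let $l$ be the least integer with $2^l>(em)^k$. Since $\sum_{j\le k}\binom nj\le(em)^k$, we can greedily choose $v_1,\dots,v_n\in\mathbb F_2^l$ so that any $k$ of them are linearly independent. Let $\chi_i=(-1)^{z\cdot v_i}$ with $z$ uniform in $\mathbb F_2^l$, and let $T$ be the set of values of $\chi$. Then $\log|T|\le k\log(2em)$ and $\E\sup_TX_t=n\E R_1$. On the other hand, the subgaussian maximal inequality, applied given $(R_i)$, yields
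\[
\E\sup_{t\in T}\tilde X_t\le\sqrt{2n\E R_1^2\log|T|}\le n\sqrt{2\E R_1^2\log(2em)/m}.
\]
It is enough to take $m$ large, independently of $k$.

For the second we use a theorem of Boppana, H{\aa}stad, Lee and Viola \cite{BHLV}: for all $k,l\ge1$ there are $l$ symmetric $k$-wise independent signs whose sum is at most $L\sqrt{kl}$ in modulus almost surely. Given $\delta>0$, split $[0,\infty)$ into finitely many cells so that the conditional expectation $\bar R_i$ of $R_i$ given its cell satisfies $\E(R_i-\bar R_i)^2\le\delta^2$. Let $N=\lfloor e^{Ck}\rfloor$ and $n=Nm$. Divide the indices into blocks $I_1,\dots,I_N$ of size $m$, and let $T=\{m^{-1/2}\one_{I_j}:j\le N\}$. Group the indices by block and by the cell of $R_i$. On each group draw signs from the distribution just quoted, using independent randomness. Then
\[
\sup_{t\in T}\sum_it_i\chi_i\bar R_i\le C_\delta\sqrt k,
\]
where $C_\delta$ depends only on $\delta$ and the law. Given the cells and the signs, the variables $\chi_i(R_i-\bar R_i)$ are independent and centered. By symmetrization we may give them fully independent signs at the cost of a factor $2$. With $G_N=\E\max_{j\le N}g_j$ for independent standard Gaussian $g_j$, the central limit theorem gives
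\[
\limsup_{m\to\infty}\E\sup_{t\in T}X_t\le C_\delta\sqrt k+2\delta G_N,\qquad\lim_{m\to\infty}\E\sup_{t\in T}\tilde X_t=(\E R_1^2)^{1/2}G_N.
\]
Since $G_N\ge\sqrt{Ck}/L$, it remains to choose $\delta$ small, then $C$ large, and then $m$ large.
\end{proof}

\section{Two-sided bound using $k$-wise uniform permutations}

We can now state the main result.

\begin{thm}\label{main}
Let $0<r\le2$, let $T\subset\R^n$ be finite with $|T|\ge2$, and let $k\ge L\log|T|$. Suppose that $X_1,\dots,X_n$ are $k$-wise independent Weibull$(r)$ variables and that $\sigma$ is a $k$-wise uniform permutation. Put
\[
w_j=n\int_{(j-1)/n}^{j/n}\frac{(\log\frac1u)^{1/r}}{\sqrt{1+r\log\frac1u}}\,du,\qquad j=1,\dots,n.
\]
Then, with an absolute constant $L$,
\begin{equation}\label{mainw}
\frac1L\E\gamma_2(T_\sigma^w)\le\E\sup_{t\in T}X_t\le L\,\E\gamma_2(T_\sigma^w).
\end{equation}
If moreover $r<2$, $n\ge2$ and $b_j=(\log\frac nj)^{1/r-1/2}$, then
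\begin{equation}\label{mainb}
\frac1{L(r)}\E\gamma_2(T_\sigma^b)\le\E\sup_{t\in T}X_t\le L(r)\E\gamma_2(T_\sigma^b).
\end{equation}
\end{thm}

\begin{rem}
Independent variables and a uniform permutation satisfy the assumptions for every finite $T$. By Proposition \ref{sharp}, for each $r$ both bounds fail if the $X_i$ are only assumed independent of order $o(\log|T|)$. Absolute constants are impossible with the weights $b$: for $n=2$ and $T=\{0,e_1\}$ we have $\E\sup_TX_t=\Gamma(1+1/r)/2$, while $\gamma_2(T_\sigma^b)\le1$.
\end{rem}

As in \cite{Bog}, we first pass to a conditionally Gaussian process and rearrange its weights. Then we replace the random weights by deterministic ones, treating the two inequalities in turn.

\subsection{Conditionally Gaussian representation}
Let $h_r(x)=x^{1/r}/\sqrt{1+rx}$. This function is increasing for $r\le2$, since its logarithmic derivative exceeds $\frac1{rx}-\frac1{2x}$. The following is a version of Bogucki's representation which is uniform in $r$.

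\begin{lem}\label{mix}
Let $0<r\le2$ and $Y_i=h_r(\Ex_i)$, where the $\Ex_i$ are standard exponential variables. Let the $g_i$ be standard Gaussian, and let all these variables be independent. Then, for independent Weibull$(r)$ variables $\tilde X_i$,
\[
\E\sup_{t\in T}\tilde X_t\simeq\E\sup_{t\in T}\sum_it_ig_iY_i.
\]
\end{lem}

\begin{proof}
Let $x>0$ and $\ell=x^r$. For $0<y<\ell$, Bernoulli's inequality gives $(\ell/y)^{2/r}(1+ry)\ge2(\ell-y)$. Since $\P(|g_1|>z)\le e^{-z^2/2}$, conditioning on $\Ex_1=y$ yields
\[
\P(|g_1Y_1|>\sqrt2x)\le e^{-\ell}+\int_0^\ell e^{-y}e^{-2(\ell-y)}dy\le2e^{-\ell}.
\]
Conversely, $(1-r/4)^{1/r}\ge2^{-1/2}$ and $\P(|g_1|>z)\ge e^{-z^2}/L$, so
\[
\P(|g_1Y_1|>x/3)\ge\P\big(\Ex_1>(1-r/4)\ell\big)\,\P\big(|g_1|>\tfrac12\sqrt{1+r\ell}\big)\ge e^{-\ell}/L.
\]
We conclude by the comparison principle \cite[Lemma 4.6]{LT}: if $(\xi_i)$ and $(\eta_i)$ are sequences of independent symmetric variables with $\P(|\xi_i|>x)\le K\P(|\eta_i|>x)$ for all $x>0$, where $K\ge1$, then $\E\sup_T\sum_it_i\xi_i\le K\E\sup_T\sum_it_i\eta_i$.
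\end{proof}

For later use, in the rest of this section $g_1,\dots,g_n$ may be any i.i.d.\ symmetric integrable variables, independent of everything else. For $a\in\R^n$ put
\[
f_\sigma(a)=\E_{\sigma,g}\sup_{t\in T}\sum_jt_{\sigma(j)}g_ja_j,
\]
and write $f$ for $f_\sigma$ when $\sigma$ is uniform. Each $f_\sigma$ is a seminorm that depends only on $(|a_j|)$, and so is non-decreasing in each $|a_j|$. The seminorm $f$ is invariant under permutations of the coordinates, but $f_\sigma$ need not be.

\begin{lem}\label{rearr}
Let $Y=(Y_i)$ have i.i.d.\ non-negative integrable coordinates. Then $\E f(Y)=\E\sup_T\sum_it_ig_iY_i$. If $0<\eps\le1/2$ and $\sigma$ is $k$-wise uniform with $k\ge L\eps^{-2}\log(|T|/\eps)$, then
\[
|\E f_\sigma(Y^*)-\E f(Y)|\le\eps\E f(Y).
\]
\end{lem}

\begin{proof}
Take $\sigma$ independent of $Y$. Then $\E f_\sigma(Y^*)$ is the expected supremum of the canonical process based on the variables $g_{\sigma^{-1}(i)}Y^*_{\sigma^{-1}(i)}$. For uniform $\sigma$ these are independent copies of $g_1Y_1$, which gives the first claim. For $k$-wise uniform $\sigma$, any $k$ of them have the same joint law as in the uniform case. So \eqref{canon} applies.
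\end{proof}

From now on in this section, $\sigma$ is $k$-wise uniform with $k\ge L\log|T|$, so that Lemma \ref{rearr} holds with $\eps=1/2$. We fix a non-increasing integrable function $q:(0,1)\to[0,\infty)$ and independent uniform variables $U_i$ on $(0,1)$, and put
\begin{equation}\label{quant}
Y_i=q(U_i),\qquad w_j=n\int_{(j-1)/n}^{j/n}q(u)\,du.
\end{equation}
Our aim is to show that $\E f(Y)\simeq f_\sigma(w)$. For uniform $\sigma$ this is a known type of estimate for symmetric norms, see \cite{KS,MS,Jun}, and the dilation argument in the next proof comes from that theory. The second-order bound \eqref{thin} will make up for the lack of symmetry of $f_\sigma$.

\begin{lem}\label{sample}
Let $a_1\ge\dots\ge a_n\ge0$, $a_\infty=0$ and $0<\delta\le1$. Let $J_1,\dots,J_n$ be independent, with $\P(J_i=j)=\delta/n$ for $j\le n$ and $\P(J_i=\infty)=1-\delta$. Put $a_J=(a_{J_i})_{i\le n}$. Then
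\begin{equation}\label{samp}
\frac\delta2f(a)\le\E f(a_J)\le Lf(a).
\end{equation}
If $\delta\le1/6$, then also
\begin{equation}\label{thin}
\E f\big(((a_J)^*-a)_+\big)\le L\delta^2f(a).
\end{equation}
\end{lem}

\begin{proof}
A rearrangement of $a_J$ dominates the vector $(a_j\one_{\{j\in\{J_1,\dots,J_n\}\}})_j$, whose mean is at least $(1-e^{-\delta})a$. Jensen's inequality gives the first bound in \eqref{samp}.

Let $K$ be the least positive integer such that $|\{i:J_i\le j\}|\le Kj$ for all $j\le n$. Then $(a_J)^*_l\le a_{\lceil l/K\rceil}$ for all $l$. Splitting the indices $l$ by their residues modulo $K$, we get $f(a_J)\le Kf(a)$. If $K=1$, then $(a_J)^*\le a$. For every integer $m\ge6\delta$,
\[
\P(K>m)\le\sum_{j=1}^n\binom n{mj+1}\Big(\frac{\delta j}n\Big)^{mj+1}\le\sum_{j\ge1}\Big(\frac{e\delta}m\Big)^{mj+1}\le2\Big(\frac{e\delta}m\Big)^{m+1}.
\]
Hence $\E K\le L$, and $\E K\one_{\{K\ge2\}}\le L\delta^2$ when $\delta\le1/6$. The two remaining bounds follow.
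\end{proof}

\subsection{Lower bound}

\begin{prop}\label{lower}
We have $f_\sigma(w)\le3\E f(Y)$. Moreover, $f_\sigma(a)\le Lf(a)$ for all $a\in\R^n$.
\end{prop}

\begin{proof}
Let $a$ be non-negative and non-increasing, and take $\delta=1$ in Lemma \ref{sample}. The binomial variable $|\{i:J_i\le j\}|$ has integer mean $j$, which is therefore its median. So $\E(a_J)^*_j\ge a_j/2$. By Jensen's inequality and Lemma \ref{rearr},
\begin{equation}\label{jensen}
f_\sigma(a)\le2\E f_\sigma((a_J)^*)\le3\E f(a_J).
\end{equation}
For $a=w$ and $J_i=\lceil nU_i\rceil$ we have $w_J=\E(Y\mid J)$, so $\E f(w_J)\le\E f(Y)$. This proves the first claim.

For $a=a^*$ the second claim follows from \eqref{jensen} and \eqref{samp}. In general $f_\sigma(a)=f_{\sigma\circ\sigma_0}(a^*)$ for a fixed permutation $\sigma_0$, and $\sigma\circ\sigma_0$ is again $k$-wise uniform.
\end{proof}

\subsection{Upper bound}

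\begin{prop}\label{upper}
We have $\E f(Y)\le Lf_\sigma(w)$.
\end{prop}

\begin{proof}
Let $J_i=\lceil nU_i\rceil$ and $w'_j=w_{\max(1,j-1)}$. Then $Y_i\le Y_i\one_{\{J_i=1\}}+w'_{J_i}$ and $f(w')\le2f(w)$. Since $\sum_i\E Y_i\one_{\{J_i=1\}}=w_1$, the triangle inequality and \eqref{samp} give
\[
\E f(Y)\le w_1f(e_1)+Lf(w')\le Lf(w).
\]
It remains to prove that $f(w)\le Lf_\sigma(w)$. Now let $J$ be as in Lemma \ref{sample} with $\delta\le1/6$. Using in turn \eqref{samp}, Lemma \ref{rearr}, Proposition \ref{lower} and \eqref{thin}, we obtain
\begin{align*}
\frac\delta4f(w)\le\frac12\E f(w_J)\le\E f_\sigma((w_J)^*)&\le f_\sigma(w)+L\E f\big(((w_J)^*-w)_+\big)\\
&\le f_\sigma(w)+L\delta^2f(w).
\end{align*}
If $\delta$ is a small enough absolute constant, the last term is absorbed by the left-hand side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take Gaussian $g_i$ and $q(u)=h_r(\log\frac1u)$. By \eqref{canon}, Lemmas \ref{mix} and \ref{rearr}, Propositions \ref{lower} and \ref{upper}, and Theorem \ref{gauss} applied for each value of $\sigma$,
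\[
\E\sup_{t\in T}X_t\simeq\E\sup_{t\in T}\tilde X_t\simeq\E f(Y)\simeq f_\sigma(w)\simeq\E\gamma_2(T_\sigma^w).
\]
This is \eqref{mainw}. For \eqref{mainb}, let $q$ be the step function equal to $b_j$ on $(\frac{j-1}n,\frac jn]$. The two propositions, applied both to $\sigma$ and to a uniform permutation, give $f_\sigma(b)\simeq f(b)$. Now \eqref{mainb} follows from \eqref{canon} and Theorems \ref{gauss} and \ref{bog}.
\end{proof}

\section{Corollaries}

The average in Theorem \ref{bog} runs over $n!$ permutations. When $\log|T|$ is small compared with $n$, far fewer suffice, and they can be chosen without knowing $T$ or $r$.

\begin{cor}
For all $n,N\ge2$ there are permutations $\sigma_1,\dots,\sigma_m$, with $m\le n^{L\log N}$, and numbers $\alpha_l\ge0$ of sum one with the following property. For every $0<r\le2$ and every $T\subset\R^n$ with $2\le|T|\le N$, independent Weibull$(r)$ variables satisfy
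\[
\E\sup_{t\in T}X_t\simeq\sum_{l=1}^m\alpha_l\gamma_2(T^w_{\sigma_l}),
\]
where $w$ is as in Theorem \ref{main}.
\end{cor}

\begin{proof}
Being $k$-wise uniform amounts to at most $n^{2k}$ linear equations on the law of $\sigma$. By Carath\'eodory's theorem some such law has at most $n^{2k}+1$ atoms. Take $k=\lceil L\log N\rceil$.
\end{proof}

Our arguments are not tied to Weibull tails. Put
\[
\beta(T)=\inf\Big\{\sup_{t\in T_1}\|t\|_1+\gamma_2(T_2):T\subset T_1+T_2\Big\}.
\]
The theorem of Bednorz and Lata{\l}a \cite{BL} states that $\E\sup_T\sum_it_i\chi_i\simeq\beta(T)$ for independent symmetric signs $\chi_i$.

\begin{cor}
Let $k\ge L\log|T|$, let $X_1,\dots,X_n$ be $k$-wise independent with a common symmetric integrable law, and let $\sigma$ be $k$-wise uniform. Define $w$ by \eqref{quant}, where $q$ is non-increasing and $q(U_1)$ has the law of $|X_1|$. Then
\[
\E\sup_{t\in T}X_t\simeq\E\beta(T_\sigma^w).
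\]
If the law is standard Gaussian, then also $\E\sup_{t\in T}X_t\simeq\gamma_2(T)$.
\end{cor}

\begin{proof}
Take the $g_i$ to be signs, and combine \eqref{canon} and Lemma \ref{rearr} with Propositions \ref{lower} and \ref{upper} and \cite{BL}. The last claim follows from \eqref{canon} and Theorem \ref{gauss}.
\end{proof}

In the same way, \eqref{canon} extends the characterization of $\E\sup_TX_t$ in \cite{HWW} to $k$-wise independent symmetric variables with log-concave tails, for $k\ge L\log|T|$.

Finally, with signs in place of Gaussian variables the rearrangement method loses nothing asymptotically.

\begin{cor}
Let $0<r\le1$, $n\ge2$, $0<\eps\le1/2$ and $k\ge L\eps^{-2}\log(|T|/\eps)$. Let the $X_i$ be $k$-wise independent Weibull$(r)$ variables, let $\sigma$ be $k$-wise uniform, and let the $\chi_j$ be independent symmetric signs, independent of $\sigma$. Then
\[
\bigg|\E\sup_{t\in T}\sum_{j=1}^nt_{\sigma(j)}\chi_j\Big(\log\frac nj\Big)^{1/r}-\E\sup_{t\in T}X_t\bigg|\le\Big(\eps+\frac{L(r)}{\log n}\Big)\E\sup_{t\in T}X_t.
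\]
\end{cor}

\begin{proof}
Take $g_j=\chi_j$ and $q(u)=(\log\frac1u)^{1/r}$, so that $Y_i=\Ex_i^{1/r}$ with independent standard exponential $\Ex_i$. Put $S=\E f(Y)=\E\sup_T\tilde X_t$, $\lambda_j=\log\frac nj$ and $v_j=\lambda_j^{1/r}$. By \eqref{canon} and Lemma \ref{rearr}, used with $\eps/4$, both $\E\sup_TX_t$ and $\E f_\sigma(Y^*)$ are within $\eps S/4$ of $S$. Since $v\le w$, Proposition \ref{lower} gives $f_\sigma(v)\le3S$. For the constant vector $\one$, Jensen's inequality gives $f_\sigma(\one)=f(\one)\le S/\E Y_1\le S$. Therefore
\[
|\E f_\sigma(Y^*)-f_\sigma(v)|\le4S\,\E D,\qquad\text{where }D=\max_j\frac{|Y_j^*-v_j|}{1+v_j},
\]
and it suffices to show that $\E D\le L(r)/\log n$.

By R\'enyi's representation, $(\Ex_j^*)_j$ has the law of $(\sum_{i=j}^n\Ex_i/i)_j$. Also $|\sum_{i=j}^n1/i-\lambda_j|\le1/j$. With $p=2/r$, the inequalities of Doob and Marcinkiewicz--Zygmund give
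\[
\Big(\E\max_{j\ge m}|\Ex_j^*-\lambda_j|^p\Big)^{1/p}\le L(r)m^{-1/2},\qquad1\le m\le n.
\]
Use this with $m=1$ and with $m=\lceil\sqrt n\,\rceil$, and note that $\lambda_j\ge\frac12\log n$ for $j<\sqrt n$. It follows that $G=\max_j|\Ex_j^*-\lambda_j|/(1+\lambda_j)$ satisfies $(\E G^p)^{1/p}\le L(r)/\log n$. By the mean value theorem $D\le L(r)(G+G^{1/r})$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Baz} L. Bazzi, \emph{Polylogarithmic independence can fool DNF formulas}, SIAM J. Comput. 38 (2009), 2220--2272.

\bibitem{BL} W. Bednorz and R. Lata{\l}a, \emph{On the boundedness of Bernoulli processes}, Ann. of Math. 180 (2014), 1167--1203.

\bibitem{Bog} R. Bogucki, \emph{Suprema of canonical Weibull processes}, Statist. Probab. Lett. 107 (2015); arXiv:1503.06252.

\bibitem{BHLV} R. Boppana, J. H{\aa}stad, C. H. Lee and E. Viola, \emph{Bounded independence versus symmetric tests}, ACM Trans. Comput. Theory 11 (2019).

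\bibitem{DGJSV} I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola, \emph{Bounded independence fools halfspaces}, SIAM J. Comput. 39 (2010).

\bibitem{DKN} I. Diakonikolas, D. Kane and J. Nelson, \emph{Bounded independence fools degree-2 threshold functions}, Proc. FOCS 2010.

\bibitem{Fer} X. Fernique, \emph{R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes}, Lecture Notes in Math. 480, Springer, 1975, 1--96.

\bibitem{GKM} P. Gopalan, D. Kane and R. Meka, \emph{Pseudorandomness via the discrete Fourier transform}, SIAM J. Comput. 47 (2018).

\bibitem{HLV} E. Haramaty, C. H. Lee and E. Viola, \emph{Bounded independence plus noise fools products}, SIAM J. Comput. 47 (2018).

\bibitem{HW} X. Hu and H. Wang, \emph{Failure of convex-hull bounds under log-convex tails}, arXiv:2607.00538.

\bibitem{HWW} X. Hu, H. Wang and X. Wu, \emph{Majorizing measures for canonical processes with log-concave tails}, arXiv:2609.13959.

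\bibitem{Jun} M. Junge, \emph{The optimal order for the $p$-th moment of sums of independent random variables with respect to symmetric norms and related combinatorial estimates}, arXiv:math/0209278.

\bibitem{KS} S. Kwapie\'n and C. Sch\"utt, \emph{Some combinatorial and probabilistic inequalities and their application to Banach space theory}, Studia Math. 82 (1985), 91--106.

\bibitem{Lat} R. Lata{\l}a, \emph{Sudakov minoration principle and supremum of some processes}, Geom. Funct. Anal. 7 (1997), 936--953.

\bibitem{LTk} R. Lata{\l}a and T. Tkocz, \emph{A note on suprema of canonical processes based on random variables with regular moments}, Electron. J. Probab. 20 (2015).

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{MS} S. Montgomery-Smith, \emph{Rearrangement invariant norms of symmetric sequence norms of independent sequences of random variables}, Israel J. Math. 131 (2002), 51--60.

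\bibitem{PP} J. Park and H. T. Pham, \emph{On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes}, Ann. of Math. 199 (2024).

\bibitem{PZ} R. Pathak and N. Zhivotovskiy, \emph{A remark on the majorizing measures theorem for general processes}, arXiv:2606.03973.

\bibitem{She} K. Sheshadri, \emph{Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits}, arXiv:2608.07611.

\bibitem{Suz} K. Suzuki, \emph{Bounded independence for the inverse star discrepancy}, arXiv:2608.15865.

\bibitem{Tal87} M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. 159 (1987), 99--149.

\bibitem{Tal94} M. Talagrand, \emph{The supremum of some canonical processes}, Amer. J. Math. 116 (1994), 283--325.

\bibitem{TalBook} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}, 2nd ed., Springer, 2021.

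\end{thebibliography}

\end{document}
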